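# Minimum-entropy phasing of short genotypes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the genotype phasing problem, each of $n$ observed strings is to be written as a sum of two binary strings, called haplotypes, so that the haplotype distribution has minimum entropy or, equivalently, maximum concentration. For strings of length $O(\log n)$, Halperin and Karp showed that a greedy algorithm attains concentration $OPT/2-O(n)$. When each observation is explained by one haplotype, the same algorithm attains $OPT-O(n)$. We ask whether the second haplotype really costs a factor of two.

We show that it does, and that $p$ haplotypes cost a factor of $p$. For every ploidy $p\ge2$ the greedy algorithm attains $OPT/p-O(n)$, and no polynomial-time algorithm attains $(1/p+\varepsilon)OPT-O(n)$ unless $NP\subseteq BPP$. This holds even when there are only $n^{1+\varepsilon}$ possible haplotypes.

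We also show that for $p=2$ the factor can be improved whenever $OPT=\Omega(n\log n)$. The greedy algorithm guarantees the arithmetic mean of the optimal entropy and $\log 2n$. An algorithm based on random walks comes close to their geometric mean.

## 1. Introduction

An individual of ploidy $p$ carries $p$ haplotypes in each region of its genome. Its genotype records, at each site, how many of them have a given allele. The minimum entropy principle reconstructs the haplotypes of a sample by making their distribution as concentrated as possible. Halperin and Karp [8] studied this principle, and it underlies the phasing method of Gusev, Măndoiu and Paşaniuc [7].

If every observation is explained by a single object, the principle leads to the minimum-entropy set cover problem. There the greedy algorithm is within an additive constant of the optimal entropy [8]. Cardinal, Fiorini and Joret [3] showed that the constant is $\log e$ and that improving it is NP-hard. The simplified phasing problem in their survey [4] is of this kind.

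For true diploid genotypes of length $O(\log n)$, Theorem 5 of [8] gives only half of the optimal concentration, less $O(n)$. The algorithm chooses one haplotype of each individual well and has no control over the other. To our knowledge this bound has been neither improved nor shown to be necessary. The hardness proof in [8] for long partial haplotypes does not help. It relies on the difficulty of finding one widely compatible haplotype, which for short strings can be found by enumeration. The APX-hardness of parsimony haplotyping [13] concerns a different objective and only a fixed gap.

In this paper we show that the greedy ratio $1/p$ is optimal for every $p$. It is hard to distinguish samples in which all $p$ haplotypes of a typical individual can be made frequent from samples in which only one can. In particular, the minimum entropy has no approximation within an additive constant.

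The main difficulty is that a reduction cannot prescribe which tuples of haplotypes explain an observation, since every tuple with the correct sum is allowed. We handle this with a distribution on genotypes for which a fixed haplotype is fairly often usable, while a fixed pair very rarely is. We combine it with the 2-to-1 Games Theorem [5,6,11,12] and with the influence method of Khot, Kindler, Mossel and O'Donnell [10] and of Mossel, O'Donnell and Oleszkiewicz [15]. The instance is made sparse by random sampling, an idea of Trevisan [16] that we use in the manner of Lee and Manurangsi [14]. The reduction is therefore randomized.

In the hard instances, $OPT/n$ is an arbitrarily large constant. We finally show that for diploid data the greedy guarantee can be beaten once $OPT/n$ is large compared with $\sqrt{\log n\log\log n}$. For samples of distinct genotypes, this lowers the approximation ratio for the entropy from $3/2$ to $17/12+o(1)$. The algorithm examines level sets of random walks, as do Arora, Barak and Steurer [1]; see also [2] for walks in dense subgraph problems. Its analysis uses the entropy increments of a walk, a classical device [9]. We do not know whether its guarantee is optimal.

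## 2. The maximum concentration phasing problem

Logarithms are to base 2, and $0\log0=0$. A *haplotype* is a string in $\{0,1\}^k$, and a *genotype* of ploidy $p$ is a string in $\{0,1,\dots,p\}^k$. Thus a heterozygous diploid site has value 1, whereas [8] writes it as 2. A haplotype $h$ is *compatible* with $g$ if $h$ is 0 wherever $g$ is 0, and 1 wherever $g$ is $p$. This holds exactly when $g-h$ is a sum of $p-1$ haplotypes.

A *phasing* $f$ of $n\ge2$ individuals assigns to each of them $p$ haplotypes whose sum is its genotype. Let $n_h$ be the number of occurrences of $h$, and let $\lambda=\log(pn)$. The concentration and the entropy of $f$ are
$$CON(f)=\sum_h n_h\log n_h,\qquad ENT(f)=\lambda-\frac{CON(f)}{pn}.$$

**Definition 1.** The maximum concentration phasing problem ($p$-PHASE).
*Input:* The genotypes of $n$ individuals, each of ploidy $p$ and length $k$.
*Output:* A phasing $f$.
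*Goal:* Maximize $CON(f)$.

We write $OPT$ for the maximum concentration and $H^*$ for the minimum entropy. Constants hidden in $O(\cdot)$ depend only on $p$. Since $x\log x$ is superadditive, combining phasings of disjoint sets of individuals gives at least the sum of their concentrations.

A map $\varphi:U\to\{0,1\}^{k'}$, where $|U|\ge r$, is *$r$-universal* if every assignment of bits to at most $r$ distinct elements of $U$ is realized by $\varphi$ at some site. By a union bound, a random map with $k'=\lceil2^r(r\ln(2|U|)+3)\rceil$ is $r$-universal with probability at least $0.9$.

## 3. A random pattern

In this section we describe the last $m$ sites of the genotypes used in the reduction. Fix $p\ge2$ and an integer $t\ge1$, and put
$$\rho=\frac1{p\,2^{p+4}},\qquad b=\rho^{-2},\qquad m=bt,\qquad s=\frac mp-t.$$
Then $b\ge2^{2p+10}$, and $s$ is a positive integer.

A *pattern* is a string $\gamma\in\{0,1,p\}^m$ with $t$ entries equal to $p$, $(p-1)t$ entries equal to 0, and $ps$ entries equal to 1. A *tail* is a string in $\{0,1\}^m$. Let $A$ be the set of tails of weight $m/p$. Let $\kappa$ be the probability that a given tail in $A$ is compatible with a uniformly random pattern.

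A pair of tails *matches* $\gamma$ if the sites where both are 1 are exactly the sites where $\gamma$ is $p$. If $p$ tails sum to $\gamma$, then any two of them match $\gamma$, because every entry of $\gamma$ larger than 1 equals $p$.

**Lemma 1.**

(a) *Every tail is compatible with a random pattern with probability at most $\kappa$. Moreover, $\kappa\ge2^{-pt}$.*

(b) *Every pair of tails matches a random pattern with probability at most $b^{-t}$.*

(c) *For every pattern $\gamma$ there is a distribution $\nu_\gamma$ on $A^p$, with uniform marginals, under which the $p$ tails sum to $\gamma$ with probability $\kappa$.*

**Proof.** (a) A pattern is compatible with $\binom{ps}{r}$ tails of weight $t+r$ for each $0\le r\le ps$, and with no others. By symmetry, a tail of weight $t+r$ is compatible with probability $\kappa_r=\binom{ps}{r}/\binom m{t+r}$. For $r<ps$,
$$\frac{\kappa_{r+1}}{\kappa_r}=\frac{1+t/(r+1)}{1+(p-1)t/(ps-r)},$$
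which is at least 1 exactly when $r\le s-1$. Hence the maximum is $\kappa_s=\kappa$. A uniformly random tail is compatible with probability $2^{-pt}$, so $\kappa\ge2^{-pt}$.

(b) The pair determines the sites of value $p$. The probability is therefore at most $1/\binom mt\le b^{-t}$.

(c) With probability $\kappa$, split the sites of value 1 uniformly into $p$ ordered blocks of size $s$. Let the $j$th tail be 1 exactly on the $j$th block and on the sites of value $p$. These tails sum to $\gamma$, and each is uniform among the $\kappa|A|$ members of $A$ compatible with $\gamma$. With the remaining probability, choose each tail uniformly among the incompatible members of $A$. □

## 4. The complexity of $p$-PHASE

We now state the main result.

**Theorem 1.** *For every $p\ge2$ there is a constant $C$ such that the following holds for every fixed integer $d\ge C$. Consider instances of $p$-PHASE with $n$ distinct genotypes of length at most $C\log n$, in which no haplotype is compatible with more than $d$ genotypes. Under randomized reductions, it is NP-hard to distinguish between*
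$$OPT\ge pn\log d-Cn\qquad\text{and}\qquad OPT\le n\log d+Cn.$$

The proof uses two known results. A *2-to-1 game* has vertex sets $W$ and $V$ and a list of constraints $(w,v,\pi)$, where $w\in W$, $v\in V$ and $\pi:[2R]\to[R]$ is exactly two-to-one. A labeling $L$ satisfies the constraint if $\pi(L(v))=L(w)$. The *value* of the game is the largest probability with which a labeling satisfies a random constraint.

**Fact 1** ([5,6,11,12]). *For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.*

We may assume that the vertex $v$ of a random constraint is uniform in $V$. Indeed, replace each $v$ by $\deg(v)$ copies, and let a random constraint use a random copy. The value does not change.

Give $A^I$ the uniform measure, where $I$ is a finite index set. The noise operator $T_\rho$ keeps each coordinate with probability $\rho$ and resamples it otherwise. If $F=\sum_{J\subseteq I}F_J$ is the Efron–Stein decomposition of $F$, let
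$$\mathrm{Inf}^{\le D}_i(F)=\sum_{J\ni i,\ |J|\le D}\|F_J\|_2^2.$$
This quantity is convex in $F$. For $F$ with values in $[0,1]$, each influence is at most 1 and their sum is at most $D$.

**Fact 2** ([15, Theorem 4.4]). *For every finite $A$, $0<\rho<1$ and $\eta>0$ there are $\tau>0$ and $D$, independent of $I$, with the following property. If $F:A^I\to[0,1]$ has mean $\mu$ and $\mathrm{Inf}^{\le D}_i(F)\le\tau$ for all $i$, then*
$$\|T_\rho F\|_2^2\le\mu^{2/(1+\rho^2)}+\eta.$$

The main term in [15] is the noise stability, at correlation $\rho^2$, of a Gaussian half-space of measure $\mu$. Gaussian hypercontractivity bounds it by $\mu^{2/(1+\rho^2)}$.

### 4.1. The reduction

Assume that $d$ is large in terms of $p$, and use the notation of Section 3 with $t=\lceil\log d\rceil$. Take $\tau$ and $D$ from Fact 2 with $\eta=4^{-m}$. Put
$$\beta=\kappa(\rho/2)^p,\qquad K=\lceil m/\beta\rceil,\qquad \delta=\min\left\{\frac1{p(K+2^m)},\ \frac{2^{-t}\tau^2}{4pD2^m}\right\}.$$
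We start from a game given by Fact 1 for this $\delta$. All these parameters, including $R$, are constants.

A *name* is a triple $(j,v,z)$ with $j\in[p]$, $v\in V$ and $z\in A^{[2R]\times[K]}$. For each $j$ there are $N=|V||A|^{2RK}$ names. Let $U$ be the set of all $pN$ names. A *sample* $(u_1,\dots,u_p;\gamma)$ is drawn as follows.

1. Choose the vertex $w$ of a random constraint, and independently a uniform pattern $\gamma$.
2. For each $(i,\sigma)\in[R]\times[K]$, independently draw $(y_1(i,\sigma),\dots,y_p(i,\sigma))$ from $\nu_\gamma$.
3. Independently for each $j\in[p]$:
   - Choose a random constraint $(w,v_j,\pi_j)$, conditioned on $w$.
   - Form $y'_j$ by keeping each entry of $y_j$ with probability $\rho$ and resampling it uniformly from $A$ otherwise.
   - For each $(i,\sigma)$, independently choose a uniform $i'\in\pi_j^{-1}(i)$ and set $z_j(i',\sigma)=y'_j(i,\sigma)$.
   - Fill the other $RK$ entries of $z_j$ independently and uniformly from $A$, and set $u_j=(j,v_j,z_j)$.

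Given $w$ and $\gamma$, each table $y_j$ is uniform, by Lemma 1(c). Hence $u_j$ is uniform among its $N$ possible values and is independent of $\gamma$.

Draw $n_0=\lfloor dN/(6\kappa)\rfloor$ independent samples. Note that $N\le n_0\le2^{(p+1)t}N$. The *load* of $(u,a)\in U\times\{0,1\}^m$ is the number of samples that contain $u$ and whose pattern is compatible with $a$. Delete every sample that shares two names with another sample. Also delete every sample containing a name $u$ for which some $(u,a)$ has load above $d$. Both conditions refer to the original $n_0$ samples. Let $n$ be the number of survivors.

Finally, choose a random map $\varphi$ on $U$ as in Section 2, with $r=3p$. Each survivor becomes an individual with genotype
$$\big(\varphi(u_1)+\dots+\varphi(u_p),\ \gamma\big).$$
The construction takes polynomial time.

**Lemma 2.** *With probability at least $0.8$, the map $\varphi$ is $3p$-universal and $n\ge n_0/2$.*

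**Proof.** Fix a sample, one of its names $u$, and a tail $a$. By Lemma 1(a), the contribution of the other samples to the load of $(u,a)$ is binomial with mean at most $n_0\kappa/N\le d/6$. By the Chernoff bound, it reaches $d$ with probability at most $2^{-d}$.

Another sample contains two prescribed names with probability at most $N^{-1}2^{-K}$. This is because the first name is uniform and the second has $RK\ge K$ fresh uniform entries. Since $K\ge m$, the fixed sample is deleted with probability at most
$$p2^{m-d}+p^22^{(p+1)t-m}.$$
This is at most $1/20$ for large $d$. By Markov's inequality, $n\ge n_0/2$ with probability at least $0.9$. Universality also holds with probability at least $0.9$. □

We call the instance *regular* if the conclusion of Lemma 2 holds. A haplotype is *popular* if it is compatible with more than $p^2$ individuals. The next lemma applies to all haplotypes, including those that do not begin with a string $\varphi(u)$.

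**Lemma 3.** *A regular instance has distinct genotypes and the following properties.*

(a) *The individuals compatible with a popular haplotype $h$ have a unique common name $c(h)$.*

(b) *No haplotype is compatible with more than $d$ individuals.*

(c) *If two of the $p$ haplotypes assigned to an individual, say $h$ and $h'$, are popular, then $c(h)\ne c(h')$.*

**Proof.** Two individuals share at most one name, so universality gives a site at which their genotypes differ.

(a) If two individuals share no name, then at some site one has value 0 and the other has value $p$. Thus any two individuals compatible with $h$ share exactly one name. Fix one of them. At least $p^2$ others meet its $p$ names, so some name $u$ belongs to at least $p+1$ individuals compatible with $h$. A compatible individual without $u$ would have to meet these in $p+1$ different names, which is impossible. The common name is unique because no two individuals share two names.

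(b) If $h$ is popular and has tail $a$, the number of compatible individuals is at most the load of $(c(h),a)$, which is at most $d$. Otherwise it is at most $p^2\le d$.

(c) Let $g$ be the individual, and suppose that $c(h)=c(h')=u$. Choose individuals $g'\ne g$ and $g''\ne g$ compatible with $h$ and $h'$, respectively. Both contain $u$ and no other name of $g$. At some site, $\varphi$ is 1 on all names of $g'$ and $g''$ and is 0 on the other $p-1$ names of $g$. At that site both $h$ and $h'$ must be 1, while $g$ has value 1. This is a contradiction. □

### 4.2. Games of high value

**Lemma 4.** *Suppose that the game has value at least $1-\delta$. Outside an event of probability $0.1$, a regular instance has $OPT\ge pn\log d-O(n)$.*

**Proof.** Fix an optimal labeling $L$. Give each name $(j,v,z)$ a list of $K+2^m$ tails. The list begins with $z(L(v),1),\dots,z(L(v),K)$ and continues with all tails in a fixed order.

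With probability at least $1-p\delta$, all $p$ constraints of a sample are satisfied. In that case, call $\sigma\in[K]$ *successful* if the tails $y_j(L(w),\sigma)$ sum to $\gamma$, and each of them is kept in step 3 and placed at position $(L(v_j),\sigma)$ of $z_j$. Given $w$, $\gamma$ and the constraints, the indices $\sigma$ succeed independently, each with probability $\beta$.

If some index succeeds, take the first one, and let $a_j$ be the tail at that position in the list of $u_j$. In all other cases, choose any tails $a_j$ that sum to $\gamma$ and locate them in the lists. Assign the haplotypes $(\varphi(u_j),a_j)$ to the sample. The largest list position that the sample uses has expectation at most
$$1/\beta+(p\delta+e^{-m})(K+2^m)\le3/\beta.$$
With probability at least $0.9$, these largest positions sum to at most $30n_0/\beta$. In a regular instance, the average position over all $pn$ assigned haplotypes is then at most $60/\beta$.

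A haplotype is determined by a name and a position. A positive integer random variable with mean $M$ has entropy at most $\log(eM)$. Hence this phasing satisfies $ENT(f)\le\log(60epN/\beta)$. Since $n\ge dN/(24\kappa)$,
$$\frac{CON(f)}{pn}\ge\log\frac{n\beta}{60eN}\ge\log\frac{d(\rho/2)^p}{1440e}=\log d-O(1).\qquad\square$$

### 4.3. Games of low value

A set $S\subseteq U\times\{0,1\}^m$ *hits* a sample if it contains elements $(u_j,a)$ and $(u_{j'},a')$ such that $j\ne j'$ and $(a,a')$ matches $\gamma$.

**Lemma 5.** *Suppose that the game has value at most $\delta$. Every fixed $S$ with $|S|\le n_0$ hits a random sample with probability at most $3\cdot2^{-t}$.*

**Proof.** Let $\chi_{v,j,a}(z)$ be the indicator of $((j,v,z),a)\in S$. For $y\in A^{[R]\times[K]}$, define
$$F_{w,j,a}(y)=\Pr[(u_j,a)\in S\mid w,\ y'_j=y],$$
and let $\mu_{w,j,a}$ be its mean. Call $w$ *influential* if some $F_{w,j,a}$ has a coordinate with $\mathrm{Inf}^{\le D}$ above $\tau$. Call $w$ *heavy* if $\sum_{j,a}\mu_{w,j,a}>2^{(p+2)t}$.

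The last sum has expectation $|S|/N\le2^{(p+1)t}$. Thus $w$ is heavy with probability at most $2^{-t}$.

Next let $w$ be influential, as witnessed by $F_{w,j,a}$ and the coordinate $(i,\sigma)$. This function is an average over the constraint $(w,v,\pi)$ and the placement chosen in step 3. Each term is a conditional expectation of $\chi_{v,j,a}$ with its coordinates renamed. Conditional expectation only removes Efron–Stein components, so convexity gives
$$\tau<\mathbb E_{v,\pi}\ \max_{i'\in\pi^{-1}(i)}\mathrm{Inf}^{\le D}_{(i',\sigma)}(\chi_{v,j,a}).$$
The maximum is therefore at least $\tau/2$ with probability at least $\tau/2$.

Label each influential $w$ by such an $i$. For each $v$, list all $i'$ for which $\mathrm{Inf}^{\le D}_{(i',\sigma)}(\chi_{v,j,a})\ge\tau/2$ for some $j$, $a$ and $\sigma$. The list has at most $2pD2^m/\tau$ entries. Label $v$ by a random entry, and label any remaining vertices arbitrarily. The expected value of this labeling is at least
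$$\Pr[w\text{ is influential}]\cdot\frac{\tau^2}{4pD2^m}.$$
By the choice of $\delta$, the vertex $w$ is influential with probability at most $2^{-t}$.

Now fix $w$ that is neither heavy nor influential. For $0\le\mu\le1$ we have
$$\mu^{1/(1+\rho^2)}\le\mu^{1-1/b}\le2^t\max\{\mu,2^{-m}\}.$$
Fact 2 therefore gives $\|T_\rho F_{w,j,a}\|_2\le2^t(\mu_{w,j,a}+2^{1-m})$, and so
$$\sum_{j,a}\|T_\rho F_{w,j,a}\|_2\le2^t\big(2^{(p+2)t}+2p\big)\le2^{(p+4)t}.$$

Given $w$, $\gamma$ and the tables $y_1,\dots,y_p$, the names are independent, and $(u_j,a)\in S$ has probability $T_\rho F_{w,j,a}(y_j)$. Each $y_j$ is uniform given $w$ and $\gamma$. By the Cauchy–Schwarz inequality, for $j\ne j'$ and every $\gamma$,
$$\Pr[(u_j,a)\in S,\ (u_{j'},a')\in S\mid w,\gamma]\le\|T_\rho F_{w,j,a}\|_2\,\|T_\rho F_{w,j',a'}\|_2.$$
Summing over $j,j',a,a'$ and using Lemma 1(b), we obtain
$$\Pr[S\text{ hits the sample}\mid w]\le b^{-t}2^{(2p+8)t}\le2^{-t}.\qquad\square$$

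We next pass from one set $S$ to all sets at once. Let $X_S$ be the number of the $n_0$ samples that $S$ hits.

**Lemma 6.** *Suppose that the game has value at most $\delta$. With probability at least $0.9$, every $S$ with $|S|\le n_0$ satisfies $X_S\le2b|S|+O(n_0/t)$.*

**Proof.** Lemma 5 and independence give $\mathbb E\,2^{tX_S/2}\le\exp(3n_02^{-t/2})$. Also,
$$\sum_S2^{-m|S|}\le(1+2^{-m})^{pN2^m}\le e^{pN}.$$
Since $N\le n_0$, it follows that
$$\mathbb E\sum_{|S|\le n_0}2^{tX_S/2-m|S|}\le e^{(p+3)n_0}.$$
With probability at least $0.9$, the sum, and hence each of its terms, is at most ten times this bound. Take logarithms and use $m=bt$. □

**Proof of Theorem 1.** A regular instance has length $O(\log N+\log d)=O(\log n)$. By Lemma 3 it has the other properties required in the theorem. If the game has value at least $1-\delta$, Lemmas 2 and 4 give the first alternative with probability at least $0.7$.

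Suppose that the value is at most $\delta$. With probability at least $0.7$, the instance is regular and the conclusion of Lemma 6 holds. Consider any phasing $f$. All its counts are at most $pd$, by Lemma 3(b). For an individual $g$, let $r(g)$ be the second largest of the counts of its $p$ haplotypes, listed with multiplicity. Then
$$CON(f)\le n\log(pd)+(p-1)\sum_g\log r(g).$$

Let $x>p^3$. There are at most $pn/x$ haplotypes with $n_h\ge x$, and all of them are popular. Let $S_x$ consist of the pairs $(c(h),\text{tail of }h)$ for these haplotypes.

If $r(g)\ge x$, then two haplotypes of $g$ contribute to $S_x$. By Lemma 3(c), they contribute two different names of $g$. Their tails match the pattern of $g$, so $S_x$ hits $g$. Therefore
$$|\{g:r(g)\ge x\}|\le2bpn/x+O(n/t).$$
We use this bound for $x=2^i>p^3$, and the trivial bound $n$ for the $O(1)$ smaller powers of two. Since $\log(pd)=O(t)$,
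$$\sum_g\log r(g)\le\sum_{i=0}^{\lfloor\log(pd)\rfloor}|\{g:r(g)\ge2^i\}|=O(n).$$
Thus $OPT\le n\log d+O(n)$. All hidden constants are independent of $d$, so the theorem follows. □

**Corollary 1.** *Fix $p\ge2$, $\varepsilon>0$ and $B$. Unless $NP\subseteq BPP$, no polynomial-time algorithm for $p$-PHASE guarantees*
$$CON(f)\ge(1/p+\varepsilon)OPT-Bn,$$
*and none guarantees $ENT(f)\le H^*+B$. This holds even for distinct genotypes of length at most $(1+\varepsilon)\log n$.*

**Proof.** For large $d$, either guarantee separates the two cases of Theorem 1. To obtain the length bound, take $2^r$ copies of the instance, where $r=\lceil(C/\varepsilon)\log n\rceil$. Give the copies different prefixes from $\{0,p\}^r$. No haplotype is compatible with individuals from two copies, so both $n$ and $OPT$ are multiplied by $2^r$. The new length is at most $(1+\varepsilon)r$. □

## 5. Algorithms

The algorithms in this section run in time polynomial in $n$ and $2^k$.

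### 5.1. The greedy algorithm

In each round, the greedy algorithm finds a haplotype compatible with the largest number of remaining individuals. It assigns that haplotype to all of them, completes their phasings arbitrarily, and removes them. The following bound matches Theorem 1 up to $O(n)$. It is a routine extension of [8, Theorem 5], using the counting argument of [3,4].

**Theorem 2.** *The greedy phasing $f_G$ satisfies $CON(f_G)\ge OPT/p-n\log(ep)$.*

**Proof.** Let $s(g)$ be the number of individuals removed in the same round as $g$, including $g$. Then $CON(f_G)\ge\sum_g\log s(g)$.

Fix a haplotype $h$ with $n_h$ occurrences in an optimal phasing. List these occurrences in the reverse of the order in which their owners are removed. At the start of the round that removes the owner $g$ of the $i$th occurrence, at least $i/p$ individuals compatible with $h$ remain. Hence $s(g)\ge i/p$. Summing over all occurrences of all haplotypes gives
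$$p\sum_g\log s(g)\ge\sum_h\log\frac{n_h!}{p^{n_h}}\ge OPT-pn\log(ep).\qquad\square$$

### 5.2. A random-walk algorithm for diploid genotypes

From now on $p=2$ and $\lambda=\log2n$. Theorem 2 says that $ENT(f_G)\le(H^*+\lambda)/2+O(1)$.

The greedy algorithm may do no better even when $OPT$ is very large. Let $q\ge2$ be a power of two, and let $a_1,\dots,a_q,b_1,\dots,b_q$ be the values of a 4-universal map of length $O(\log q)$. Form the $n=q^2$ genotypes $a_i+b_j$, each followed by $\log q$ ones.

Appending zeros to the $a_i$ and ones to the $b_j$ gives concentration $2n\log q$. On the other hand, the individuals compatible with any one haplotype lie in a single row or column of the grid. The greedy algorithm may therefore choose $a_1,\dots,a_q$ with a different suffix each time. All the complements are then distinct, and the concentration is $n\log q$.

The next theorem improves on this behavior.

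**Theorem 3.** *For 2-PHASE one can find, deterministically and in time polynomial in $n$ and $2^k$, a phasing $f$ such that for every integer $1\le\ell\le\lceil\lambda\rceil$,*
$$ENT(f)\le\frac12\left(\frac{\ell+1}{\ell}H^*+\frac{\ell}{\ell+1}\lambda\right)+O(\log\lambda).$$

The main term equals $\sqrt{H^*\lambda}$ when $H^*/\lambda=(\ell/(\ell+1))^2$.

The algorithm again works in rounds. The *density* of a phasing of a nonempty set of individuals is its concentration divided by the size of the set.

At the start of a round, let $M(h,h')$ be the number of remaining individuals with genotype $h+h'$, doubled when $h=h'$. Let $\Delta\le2n$ be the largest row sum of $M$. Put $P=M/\Delta$ and $\Lambda=\lceil\lambda\rceil$, and define
$$B(v,j,s)=\{h:P^j(v,h)\ge2^{-s}\}.$$
The rows of $P^j$ sum to at most 1, so $|B(v,j,s)|\le2^s$. The round has three steps.

1. Take a haplotype with row sum $\Delta$. Form a candidate by assigning it, with the appropriate complement, to every compatible remaining individual.
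2. For every haplotype $v$ and all integers $0\le j<\Lambda$ and $0\le s,s'\le\Lambda^2$, form another candidate. It consists of the remaining individuals whose genotype is $h+h'$ for some $h\in B(v,j,s)$ and $h'\in B(v,j+1,s')$, each phased by one such pair.
3. Adopt a nonempty candidate of maximum density, and remove its individuals.

The candidate of step 1 has density at least $\log\Delta$. Consider a candidate of step 2 with $r$ individuals. By convexity and superadditivity, its concentration is at least $r\log(r/2^s)+r\log(r/2^{s'})$. Its density is therefore at least
$$2\log r-s-s'.\tag{1}$$

**Lemma 7.** *Suppose that some set of remaining individuals has a phasing of density $2x$. For every integer $1\le\ell\le\Lambda$, the adopted candidate has density at least*
$$\frac{\ell+1}{\ell}\,x-\frac{\lambda}{\ell(\ell+1)}-O(\log\lambda).$$

**Proof.** Regard the given phasing as a multigraph whose vertices are haplotypes and whose edges are individuals. The degree of $h$ is its count $n_h$, with loops counted twice. Let $X_0,X_1,\dots$ be the stationary random walk on this multigraph, and let $E_j$ be the edge used from $X_j$ to $X_{j+1}$. Then
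$$\mathbb E\log n_{X_j}=x,\qquad H(X_j)\le\lambda-x.$$
Put $H_j=H(X_j\mid X_0)$ and $\xi=\log\Delta-x$.

We first compare this unknown walk with $P$. Its transition matrix $Q$ satisfies $Q(h,h')\le P(h,h')\Delta/n_h$. Applying the log-sum inequality to the paths with given endpoints gives
$$\mathbb E\log\frac{Q^j(X_0,X_j)}{P^j(X_0,X_j)}\le\sum_{i<j}\mathbb E\log\frac{Q(X_i,X_{i+1})}{P(X_i,X_{i+1})}\le j\xi.$$
Let $S_j=\lceil-\log P^j(X_0,X_j)\rceil$. Then $X_j\in B(X_0,j,S_j)$, and
$$\mathbb E S_j\le H_j+j\xi+1.\tag{2}$$
Every positive entry of $P^j$ is at least $\Delta^{-j}$, so $0\le S_j\le\Lambda^2$ for $j\le\Lambda$.

For $j<\Lambda$, the individual $E_j$ belongs to the candidate indexed by $(X_0,j,S_j,S_{j+1})$. Let $r_j$ be the size of that candidate. The vertex $X_j$ is one of the two ends of $E_j$. Given $X_0$ and $X_j=h$, each edge is used with probability at most $2/n_h$. Thus
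$$H(E_j\mid X_0)\ge H(X_j,E_j\mid X_0)-1\ge H_j+x-2,$$
and consequently
$$\mathbb E\log r_j\ge H(E_j\mid X_0,S_j,S_{j+1})\ge H_j+x-2-2\log(\Lambda^2+1).\tag{3}$$

Let $y$ be the density of the adopted candidate. From (1), (2) and (3),
$$y\ge2x-(H_{j+1}-H_j)-(2j+1)\xi-O(\log\lambda).$$
Average over $j=0,\dots,\ell-1$. Since $H_0=0$ and $H_\ell\le\lambda-x$, we get
$$y\ge2x-\frac{\lambda-x}{\ell}-\ell\xi-O(\log\lambda).$$
Step 1 ensures that $\xi\le y-x$. Substituting gives
$$(\ell+1)y\ge\frac{(\ell+1)^2}{\ell}x-\frac\lambda\ell-O(\log\lambda).\qquad\square$$

**Proof of Theorem 3.** Let the *price* of an individual be the density of the candidate with which it is removed. The output has concentration at least the sum of the prices.

Fix an optimal phasing with counts $n_h$. If it assigns $h$ and $h'$ to $g$, put $\omega(g)=\log n_h+\log n_{h'}$. These values lie in $[0,2\lambda]$ and sum to $OPT$. Restrict the optimal phasing to any $r$ individuals, and let $n'_h$ be the resulting counts. By the log-sum inequality, the restriction has concentration
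$$\sum_g\omega(g)+\sum_hn'_h\log\frac{n'_h}{n_h}\ \ge\ \sum_g\omega(g)-2r\log\frac nr,\tag{4}$$
where $g$ ranges over those $r$ individuals.

Divide the individuals into at most $2\lambda+1$ classes according to $\lfloor\omega(g)\rfloor$. List each class in reverse order of removal, and suppose that $g$ is the $r$th member of its class. The first $r$ members are all present at the start of the round that removes $g$. By (4), they have a phasing of density at least $\omega(g)-1-2\log(n/r)$. Lemma 7 then shows that the price of $g$ is at least
$$\frac{\ell+1}{2\ell}\,\omega(g)-\frac\lambda{\ell(\ell+1)}-2\log\frac nr-O(\log\lambda).$$

If the class sizes are $m_i$, the terms $\log(n/r)$ sum to at most
$$\sum_im_i\log\frac{en}{m_i}\le n\log\big(e(2\lambda+1)\big).$$
Hence
$$CON(f)\ge\frac{\ell+1}{2\ell}\,OPT-\frac{n\lambda}{\ell(\ell+1)}-O(n\log\lambda).\tag{5}$$
The theorem follows on substituting $OPT=2n(\lambda-H^*)$ and $CON(f)=2n(\lambda-ENT(f))$. □

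**Corollary 2.** *The phasing of Theorem 3 satisfies*
$$CON(f)\ge\frac{OPT}2+\frac{OPT^2}{16n\lambda}-O(n\log\lambda).$$
*In particular, if $OPT\ge\alpha n\log n$ for a fixed $\alpha>0$, then $CON(f)\ge(1/2+\alpha/16-o(1))OPT$. If the genotypes are distinct, then $ENT(f)\le(17/12+o(1))H^*$.*

**Proof.** Put $x=OPT/(2n)\le\lambda$. If $x<2$, the error term makes the first claim trivial. Otherwise take $\ell=\lceil2\lambda/x\rceil-1$, which lies between 1 and $\Lambda$. The main terms of (5), divided by $n$, equal
$$x+\frac1\ell\left(x-\frac\lambda{\ell+1}\right)\ge x+\frac{x^2}{4\lambda}.$$
This proves the first two claims.

For the last claim, choose a uniformly random individual and order its two optimal haplotypes at random. Each has entropy $H^*$, and together they determine the individual. Thus $\log n\le2H^*$, and so $\lambda\le2H^*+1$. Theorem 3 with $\ell=2$ gives $ENT(f)\le\frac{17}{12}H^*+O(\log\lambda)$, and the error term is $o(H^*)$. □

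## References

[1] S. Arora, B. Barak, D. Steurer, Subexponential algorithms for unique games and related problems, J. ACM 62 (5) (2015).

[2] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, in: Proc. STOC, 2010.

[3] J. Cardinal, S. Fiorini, G. Joret, Tight results on minimum entropy set cover, Algorithmica 51 (2008) 49–60.

[4] J. Cardinal, S. Fiorini, G. Joret, Minimum entropy combinatorial optimization problems, arXiv:1008.2928.

[5] I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra, Towards a proof of the 2-to-1 games conjecture?, in: Proc. STOC, 2018.

[6] I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra, On non-optimally expanding sets in Grassmann graphs, in: Proc. STOC, 2018.

[7] A. Gusev, I.I. Măndoiu, B. Paşaniuc, Highly scalable genotype phasing by entropy minimization, IEEE/ACM Trans. Comput. Biol. Bioinform. 5 (2008) 252–261.

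[8] E. Halperin, R.M. Karp, The minimum-entropy set cover problem, Theoret. Comput. Sci. 348 (2005) 240–250.

[9] V.A. Kaimanovich, A.M. Vershik, Random walks on discrete groups: boundary and entropy, Ann. Probab. 11 (1983) 457–490.

[10] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM J. Comput. 37 (2007) 319–357.

[11] S. Khot, D. Minzer, M. Safra, On independent sets, 2-to-2 games, and Grassmann graphs, in: Proc. STOC, 2017.

[12] S. Khot, D. Minzer, M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, Ann. of Math. 198 (2023) 1–92.

[13] G. Lancia, M.C. Pinotti, R. Rizzi, Haplotyping populations by pure parsimony: complexity of exact and approximation algorithms, INFORMS J. Comput. 16 (2004) 348–359.

[14] E. Lee, P. Manurangsi, Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs, arXiv:2309.04099.

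[15] E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010) 295–341.

[16] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, in: Proc. STOC, 2001.
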